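# Sample Complexity of Distributionally Robust Reinforcement Learning When the Uncertainty Set Is Chosen After the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributionally robust reinforcement learning (DR-RL) when the uncertainty set may be selected after the samples have been seen. The setting is tabular and episodic, with $S$ states, $A$ actions, horizon $H$ and a generative model. Xu, Panaganti and Kalathil showed that Robust Phased Value Learning (RPVL) needs a number of samples linear in $S$, using an independence property that such a selection destroys. We determine when the linear dependence survives. One dataset makes RPVL accurate for all $f$-divergence balls at once, at rates that match or improve the best known rates for a single total variation, chi-square or Kullback–Leibler ball (the last of radius at most one). In contrast, serving all Wasserstein ground metrics has minimax sample complexity $\tilde\Theta\big(\frac{SAH^5}{\epsilon^2}(1+\frac{S^2}{S+H})\big)$. Choosing the metric late thus costs a factor $S$ when $H\le S$, and only logarithmic factors when $H\ge S^2$. Serving all intersections of $f$-divergence balls costs a factor $S$ even for long horizons.

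## 1 Introduction

A robust Markov decision process (RMDP) evaluates a policy under the worst model in an uncertainty set around a nominal simulator (Iyengar, 2005; Nilim and El Ghaoui, 2005). This set is a design choice. A user typically runs the simulator once, solves the robust problem for several divergences and radii, and keeps one of the results. The transport cost of a Wasserstein set may even be fitted to data (Blanchet et al., 2019).

| Uncertainty set | Xu et al. (2023), one set | Later work, one set | **This work, all sets at once** |
|---|---|---|---|
| Total variation (TV) | $H^5$ | $H^3\min\{H,1/\rho\}$ | $H^3\min\{H,1/\rho\}$ |
| Chi-square | $\frac{(1+\rho)^2H^5}{(\sqrt{1+\rho}-1)^2}$ | $H^4(1+H\max\{\rho,\sqrt\rho\})$ | $H^4(1+\rho H)$, tight |
| Any $f$-divergence ball inside that chi-square ball | – | – | $H^4(1+\rho H)$, tight |
| Kullback–Leibler (KL), $\rho<1$ | $\frac{H^5}{\rho^2p_{\min}^2}$ | $H^4\big(1+\sqrt\rho H+\min\{e^{\rho/p_{\min}},\frac{\sqrt\rho}{p_{\min}}\}\big)$ | $H^4\big(1+\rho H+\frac{\rho}{p_{\min}}\big)$ |
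| Wasserstein | $\frac{(B_p+\rho^p)^2H^5}{\rho^{2p}}$ | – | $H^5\big(1+\frac{S^2}{S+H}\big)$, tight |

*Table 1: Total samples, in units of $SA/\epsilon^2$ and without logarithms. Here $\rho$ is the radius, $p_{\min}$ the least positive nominal probability, and $B_p$ the largest transport cost. The later work is Shi et al. (2023) for TV and chi-square, and Wang et al. (2026) for KL. Their discounted bounds are converted as in Xu et al. (2023), by replacing $(1-\gamma)^{-1}$ with $H$ and multiplying by $H$.*

Early analyses of DR-RL controlled the empirical model against every value function, at a cost quadratic in $S$ (Yang et al., 2022; Panaganti and Kalathil, 2022). Xu et al. (2023) removed one factor of $S$ for four uncertainty sets with a single algorithm. Following Kakade (2003), they used the independence between the samples of phase $h$ and the value function computed from later phases. Sharper rates followed (Shi et al., 2023; Wang et al., 2026), again for a set fixed in advance.

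The sampling stage of RPVL never looks at the uncertainty set. However, once the set depends on the samples, every computed value function can depend on every phase. This leads to our question: *Is the factor $S$ still saved if the uncertainty set is chosen after the data?*

To our knowledge this has not been asked. Two lines of work are closest. Reward-free RL lets the reward be chosen late and pays a factor $S$ (Jin et al., 2020). Here the reward is fixed, and one rule defines the uncertainty sets of all phases. Huang et al. (2021) and Leqi et al. (2022) estimate many static risk functionals from one empirical distribution function. In an RMDP, the random variable to which the functional is applied itself depends on the functional, through $H$ nested backups.

**Our Contributions:** (1) We prove one high-probability bound for RPVL that covers all $f$-divergences and all radii. The key point is that the $H$ phases share the statistical cost of the selection, and the class of all $f$-divergences is small enough to cost each phase only a logarithm. (2) We determine, up to logarithms, the minimax sample complexity of serving all Wasserstein metrics. The lower bound holds for every algorithm, including those that sample adaptively. (3) We show that the factor $S$ returns when many $f$-divergence constraints can be imposed together.

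**Remark 1.** For finitely many divergences and a grid of radii, a union bound suffices. Our concern is the choice of the generator $f$ or of the ground metric, which ranges over a much larger class.

## 2 Preliminaries and Problem Formulation

**Notations:** The state and action spaces $\mathcal S,\mathcal A$ have sizes $S,A\ge2$. We write $[M]=\{1,\dots,M\}$, $PV=\sum_sP(s)V(s)$ and $\mathrm{sp}(V)=\max V-\min V$. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Robust Markov Decision Process:** The rewards $r_h(s,a)\in[0,1]$ are known. The nominal rows $P^o_{h,s,a}\in\Delta(\mathcal S)$, $h\in[H]$, are unknown. A *rule* $U$ assigns to each $P\in\Delta(\mathcal S)$ a compact set $U(P)\subseteq\Delta(\mathcal S)$ containing $P$. The uncertainty set is $\bigotimes_{h,s,a}U(P^o_{h,s,a})$.

**Choices of Uncertainty Sets:**

*(i) $f$-divergence balls.* Let $f:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $f(1)=0$. Put $f'(\infty)=\lim_{x\to\infty}f(x)/x$ and, with $0\cdot\infty=0$,
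$$D_f(Q,P)=\sum_{s:P(s)>0}P(s)f\Big(\frac{Q(s)}{P(s)}\Big)+f'(\infty)\,Q\{s:P(s)=0\}.$$
The ball $(f,\rho)$, $\rho>0$, is the rule $U(P)=\{Q:D_f(Q,P)\le\rho\}$. TV, chi-square and KL correspond to $|x-1|/2$, $(x-1)^2$ and $x\log x-x+1$.

*(ii) Intersections.* Let $\mathfrak F_k$ consist of all intersections of $k$ balls, with repetition allowed. Let $\mathfrak B_k$ consist of its *banded* members, those for which $Q\in U(P)$ implies $P/2\le Q\le 3P/2$.

*(iii) Wasserstein balls.* A *cost* is a nonnegative matrix $w$ on $\mathcal S\times\mathcal S$ with zero diagonal. Its rule contains all $Q$ to which $P$ can be transported at total cost at most $1$. The family $\mathfrak W$ consists of the rules with $w=(d/\rho)^p$, for a metric $d$, a radius $\rho>0$ and an order $p\ge1$.

**Robust Dynamic Programming:** Let $L^U_PV=\min_{Q\in U(P)}QV$. This lies between $\min V$ and $\max V$, and is $1$-Lipschitz in $V$ for $\|\cdot\|_\infty$. Policies are deterministic and Markov. With value zero at time $H+1$, the robust values satisfy (Iyengar, 2005)
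$$V^{\pi,U}_h(s)=r_h(s,\pi_h(s))+L^U_{P^o_{h,s,\pi_h(s)}}V^{\pi,U}_{h+1},\qquad V^{*,U}_h(s)=\max_a\big\{r_h(s,a)+L^U_{P^o_{h,s,a}}V^{*,U}_{h+1}\big\}.$$
We set $\mathrm{gap}_U(\pi)=\|V_1^{*,U}-V_1^{\pi,U}\|_\infty$.

**Simultaneous Sample Complexity:** An algorithm for a family $\mathfrak U$ of rules makes at most $n$ adaptive calls to the generative model and outputs a map $U\mapsto\pi^U$. Let $n(\mathfrak U,\epsilon)$ be the least $n$ for which some algorithm achieves $\sup_{U\in\mathfrak U}\mathrm{gap}_U(\pi^U)\le\epsilon$ with probability at least $3/4$ on every instance. This guarantee permits an arbitrary data-dependent choice of $U$.

## 3 Algorithm and Sample Complexity

We use RPVL (Xu et al., 2023) unchanged, and only separate its two stages.

> **Algorithm 1 (RPVL).**
> 1. Draw $N$ independent samples from each $P^o_{h,s,a}$ and form the empirical rows $\hat P^o_{h,s,a}$. This uses $NSAH$ samples.
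> 2. Given a rule $U$, set $\hat V^U_{H+1}=0$. For $h=H,\dots,1$, compute $\hat V^U_h(s)=\max_a\{r_h(s,a)+L^U_{\hat P^o_{h,s,a}}\hat V^U_{h+1}\}$ and a maximizer $\hat\pi^U_h(s)$.

### 3.1 Sample Complexity Results

Balls differ in difficulty, so our bound carries a parameter of the rule. A *curve* is a continuous, piecewise linear, concave, nondecreasing map $g:[0,1]\to[0,1]$ with $g(1)=1$. It describes an adversary who raises the probability of each bad event from $p$ to $g(p)\ge p$. A curve is *feasible* for $U\in\mathfrak F_k$ if
$$\int_0^1f(g'(p))\,dp+f'(\infty)g(0)\le\rho$$
for each ball $(f,\rho)$ defining $U$.

Let $p_0$ be the least positive entry of $P^o$ and $\hat P^o$. For $B\ge1$, let $\Gamma(U,B)$ be the infimum of the numbers $\Gamma$ with the following property. For each feasible curve $g$ there is a feasible curve $\tilde g$ such that $\tilde g\ge g$ on $\{0\}\cup[p_0,1]$ and
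$$\tilde g'(p)^2\,p(1-p)\le\Gamma\big(\tilde g(p)(1-\tilde g(p))+1/B\big)\quad\text{for almost all }p.\tag{1}$$

**Theorem 1 ($f$-divergence uncertainty sets).** *Fix $k,N\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for every $U\in\mathfrak F_k$ and every $B\in[1,H]$ with $B\ge\max_h\mathrm{sp}(\hat V^U_h)$,*
$$\mathrm{gap}_U(\hat\pi^U)\le CH\sqrt{\frac{\min\{k,S\}\,\Gamma(U,B)\,B}{N}}\;\log\frac{2SAHN}{\delta}.$$

The choice $B=H$ is always allowed, and there is no minimum sample size.

**Proposition 1.** *Let $U\in\mathfrak F_k$.*

1. *For the TV ball with $\rho\le1$, the choice $B=\min\{H,1/\rho\}$ is allowed and gives $\Gamma(U,B)\le1$.*
2. *If $U(P)$ always lies in the chi-square ball of radius $\rho$, then $\Gamma(U,B)\le1+4\rho B$.*
3. *For the KL ball with $\rho\le1$, $\Gamma(U,B)\le C(1+\rho B+\rho/p_0)$.*
4. *If $U$ is banded, then $\Gamma(U,B)\le3$.*
5. *Always, $\Gamma(U,B)\le B/p_0$.*

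**Remark 2.** As in Shi and Chi (2022), $p_0\ge p_{\min}/(8L)$ with probability at least $1-\delta$, where $L=\log(S^2AH/\delta)$. If $N\le8L/p_{\min}$, this holds because positive empirical entries are at least $1/N$. Otherwise, by the Chernoff bound, each entry falls below half its mean with probability at most $e^{-L}$. Taking $k=1$ therefore gives the first four rows of Table 1 on a single event.

**Theorem 2 (Wasserstein uncertainty sets).** *Fix a $k$-dimensional linear space of $S\times S$ matrices, $\epsilon\in(0,H)$ and $\delta\in(0,1)$. Suppose*
$$N\ge\frac{CH^3}{\epsilon^2}\Big(H\log(2SA)+\min\Big\{SH,\;k\log\frac{2SH}{\epsilon}\Big\}+\log\frac1\delta\Big).$$
*Then, with probability at least $1-\delta$, $\mathrm{gap}_w(\hat\pi^w)\le\epsilon$ for every cost $w$ in that space.*

The case $k=S^2$ covers $\mathfrak W$. Squared Mahalanobis costs on $q$ known features have $k\le q^2$, so they add only a logarithm when $q^2\le H$.

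**Theorem 3 (Lower bounds).** *Let $S\ge6$, $H\ge8$ and $0<\epsilon\le cH$.*

*(a) The single chi-square ball of radius $\rho\ge0$ requires $cSAH^4(1+\rho H)/\epsilon^2$ samples, where $\rho=0$ means $U(P)=\{P\}$. Some single member of $\mathfrak W$ requires $cSAH^5/\epsilon^2$ samples.*

*(b) Even if the order and the radius are fixed in advance,*
$$n(\mathfrak W,\epsilon)\ge\frac{cSAH^5}{\epsilon^2}\Big(1+\frac{S^2}{(S+H)\log A}\Big).$$

**Remark 3 (Comparison with a set fixed in advance).** The family of all $f$-divergence balls inside a chi-square ball has sample complexity $\tilde\Theta(SAH^4(1+\rho H)/\epsilon^2)$, the same as that ball alone. The family $\mathfrak W$ is harder than its hardest member by a factor $\tilde\Theta(1+S^2/(S+H))$, which *decreases* with the horizon.

**Theorem 4 (Intersections of $f$-divergence balls).** *Let $H\ge8$, $S\ge C\log(SH)$ and $0<\epsilon\le cH/\log^8(SH)$. Then*
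$$n(\mathfrak B_k,\epsilon)\ge\frac{cSAH^4}{\epsilon^2}\Big(1+\frac{\min\{S,k/H\}}{\log A\,\log^{14}(SH)}\Big).$$
*Together with Theorem 1, this gives $n(\mathfrak B_1,\epsilon)=\tilde\Theta(SAH^4/\epsilon^2)$, whereas $n(\mathfrak B_k,\epsilon)=\tilde\Theta(S^2AH^4/\epsilon^2)$ for $k\ge SH$.*

## 4 Sample Complexity Analysis

This section states the intermediate results and explains how they fit together. Appendix B contains the remaining proofs.

*Step 1: Sharing a union bound among the phases.* Xu et al. (2023) bound the gap by $2H$ times the largest one-step error. We keep the sum over phases instead.

**Lemma 1.** *Let $Y_h$ depend only on the samples of phases $h,\dots,H$. Suppose that $\mathbb Ee^{Y_h}\le M$ conditionally on the phases after $h$. Then $\mathbb P(\sum_hY_h>H\log M+x)\le e^{-x}$.*

*Proof.* Integrating out phases $1,2,\dots,H$ in turn gives $\mathbb E\exp(\sum_hY_h)\le M^H$. Apply Markov's inequality. ∎

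We apply this to normalized squared errors. A union bound over $K$ rules then adds $\log K$ to the whole sum, that is, $(\log K)/H$ per phase.

*Step 2: Covering the rules.* We treat the two kinds of sets separately.

**$f$-Divergence Uncertainty Sets:** The generators are unbounded and need not be smooth. Their empirical Bellman operators nevertheless form a small class.

**Proposition 2.** *For $\gamma\in(0,1]$ there is a deterministic $\mathcal C\subset\mathfrak F_k$ with $\log|\mathcal C|\le Ck\gamma^{-1/2}\log(2N/\gamma)$ and the following property. Each $U\in\mathfrak F_k$ has a $U'\in\mathcal C$ such that $|L^U_PV-L^{U'}_PV|\le\gamma\,\mathrm{sp}(V)$ for all $V$ and all $P$ with entries in $\frac1N\mathbb Z$.*

Resolution $\gamma=H^{-2}$ determines every $\hat V^U_h$ to within $1$. For $k=1$ this net has logarithmic size $\tilde O(H)$, which Step 1 absorbs. We handle finer resolutions by chaining with brackets, in the spirit of Ossiander (1987).

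Let $\varphi(p)=2\arcsin\sqrt p$. For given $U,h,s,a$, let $F$ and $\hat F$ be the distribution functions of $\hat V^U_{h+1}$ under $P^o_{h,s,a}$ and $\hat P^o_{h,s,a}$. Put $\omega(t)=|\varphi(F(t))-\varphi(\hat F(t))|$.

**Proposition 3.** *With probability at least $1-\delta$, every $U\in\mathfrak F_k$ admits $\eta_1,\dots,\eta_H\ge0$ such that*
$$\sum_h\eta_h^2\le\frac CN\Big(H\min\{k,S\}\log(2SAHN)+\log\frac1\delta\Big)$$
*and, for all $h,s,a$,*
$$\int(\omega(t)-\eta_h)_+^2\,dt\le\eta_h^2\log(2N).$$

Condition (1) turns this into a one-step bound. As in Wang et al. (2026), the relevant variance is taken under an adversarial row.

**Proposition 4.** *On the event of Proposition 3, fix $U,B$ as in Theorem 1 and $\Gamma>\Gamma(U,B)$. Write $P=P^o_{h,s,a}$, $\hat P=\hat P^o_{h,s,a}$, $V=\hat V^U_{h+1}$, and*
$$\xi_h^2=C\Gamma\eta_h^2\log(2NH),\qquad \mathrm{err}_h(Q)=\xi_h\sqrt{\mathrm{Var}_Q(V)+B}+\xi_h^2B .$$
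*(a) Every $Q\in U(P)$ satisfies $L^U_{\hat P}V\le QV+\mathrm{err}_h(Q)$.*

*(b) Some $Q\in U(P)$ satisfies $L^U_{\hat P}V\ge QV-\mathrm{err}_h(Q)$.*

The total variance argument of Azar et al. (2013) then yields Theorem 1.

**Wasserstein Uncertainty Sets:** Here it is enough to round the entries of the cost.

**Proposition 5.** *Let $\gamma\in(0,1)$. Suppose $w'\le w+\gamma$ on all entries where $w\le1/\gamma$; elsewhere $w'$ may be infinite. Then $L^{w'}_PV\le L^w_PV+2\gamma\,\mathrm{sp}(V)$ for all $P,V$.*

*Step 3: Lower bounds.* All our hard instances embed one *selection problem*. Its unknowns are vectors $\theta_{j,t,a}\in[-1,1]^m$, for $j\in[J]$, $t\in[T]$ and $a\in[A]$. A query to $(j,t,a)$ returns an independent draw from $\nu_{j,t}(\theta_{j,t,a})$. The maps $\nu_{j,t}$ are known and satisfy $\mathrm{KL}(\nu_{j,t}(x)\|\nu_{j,t}(x'))\le\beta$ for all $x,x'$.

After at most $n$ queries, the algorithm names actions $a_1,\dots,a_T$ for each $j$ and each $\sigma\in(\{\pm1\}^m)^T$. The *score* of action $a$ is $u_{t,a}=\langle\theta_{j,t,a},\sigma_t\rangle/m$. The algorithm *succeeds at $(j,\sigma)$* if
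$$\mathrm{Reg}:=\sum_t\big(\max_au_{t,a}-u_{t,a_t}\big)\le T/32 .$$

**Proposition 6.** *(a) Suppose that, for every $\theta$, with probability at least $3/4$ the algorithm succeeds at $(j,\mathbf 1)$ for all $j$. Then $n\ge cJTA/\beta$.*

*(b) Suppose that, for every $\theta$, with probability at least $3/4$ it succeeds at all $(j,\sigma)$. Then $n\ge cJTAm/(\beta\log A)$.*

The main task is to store all $Tm$ signs of $\sigma$ in one rule, so that round $t$ reads only $\sigma_t$. A metric holds about $S^2$ signs, which gives $m\approx\min\{S,S^2/H\}$. An intersection holds one sign per ball.

## 5 Conclusion

Whether the uncertainty set can be chosen after the data depends on what is being chosen. Selecting an $f$-divergence and a radius leaves the rates of Table 1 intact. Selecting a ground metric costs a factor $1+S^2/(S+H)$, and selecting many divergence constraints costs a factor $S$, up to logarithms.

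We have not shown that $\Gamma$ is the exact difficulty of every individual ball. For $1<k<SH$, the cost of $k$ banded constraints is located only between $\min\{S,k/H\}$ and $\min\{S,k\}$. Our upper bounds also use independent phases, so the case of a stationary model with reused samples remains open.

# Supplementary Materials

## A Technical Results

**Lemma 2 (Concentration).** *Let $\hat P$ be the empirical law of $N$ draws from $P$. Each of the following satisfies $\mathbb Ee^Y\le3$:*

*(a) $Y=\frac N2\big(\sqrt{\hat P(E)}-\sqrt{P(E)}\big)^2$, for a fixed set $E$;*

*(b) $Y=N\max_E|\hat P(E)-P(E)|^2$, where $E$ ranges over a fixed chain of nested sets.*

*Proof.* In both cases $\mathbb P(Y>y)\le2e^{-2y}$, which integrates to the claim. For (a), use the Chernoff bound $\mathbb P(\mathrm{kl}(\hat p\|p)>z)\le2e^{-Nz}$ for the binary relative entropy, together with
$$\mathrm{kl}(q\|p)\ge(\sqrt q-\sqrt p)^2+(\sqrt{1-q}-\sqrt{1-p})^2.\tag{2}$$
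Part (b) is the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). ∎

A maximum of $M$ such variables has exponential moment at most $3M$.

**Lemma 3 (Bronshtein, 1976).** *For $\tau\in(0,1)$, the concave $2$-Lipschitz functions $[1,2]\to[1,4]$ can be partitioned into at most $\exp(C\tau^{-1/2})$ classes of uniform diameter at most $\tau$.*

**Lemma 4 (Duality; see Gao and Kleywegt, 2023).** *For a finite cost $w$, $L^w_PV=\sup_{\lambda\ge0}\{PV^\lambda-\lambda\}$, where $V^\lambda(s)=\min_{s'}\{V(s')+\lambda w(s,s')\}$.*

On a finite space this is linear programming duality. The next lemma is a finite form of the representation of Kusuoka (2001).

**Lemma 5.** *Let $U\in\mathfrak F_k$.*

*(a) If $Q\in U(P)$, some feasible curve satisfies $Q(E)\le g(P(E))$ for all sets $E$.*

*(b) If $g$ is feasible, then for all $P,V$ some $Q\in U(P)$ satisfies $Q\{V\le t\}=g(P\{V\le t\})$ for all $t\ge\min V$.*

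*Proof.* (a) Put $g(0)=Q\{P=0\}$. List the support of $P$ by decreasing $Q(s)/P(s)$, and give $g$ this slope on an interval of length $P(s)$. For every $f$, the feasibility expression equals $D_f(Q,P)$. The bound on $Q(E)$ holds because the largest ratios come first.

(b) List the states by increasing $V$ and set $Q\{s_1,\dots,s_i\}=g(P\{s_1,\dots,s_i\})$. Ignore for a moment the extra mass $g(0)$ on $s_1$. By Jensen's inequality, each state contributes to $D_f$ at most the integral of $f(g')$ over its interval. The extra mass adds at most $f'(\infty)g(0)$, because $f(x+y)\le f(x)+f'(\infty)y$. ∎

## B Proof of the Theorems

### B.1 Proof of Theorem 1

**Proof of Proposition 1.** Let $g$ be feasible, $p\in(0,1)$ and $q=g(p)$. Lemma 5(b) shows that the two-point law $(q,1-q)$ lies in $U((p,1-p))$. Concavity gives $g'(p)\le q/p$, and hence
$$\frac{g'(p)^2p(1-p)}{q(1-q)+1/B}\le\frac qp\cdot\frac{1-p}{1-q+1/B}.\tag{3}$$

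*Part 1.* The curve $\tilde g(p)=\min\{1,p+\rho\}$ is feasible and dominates every feasible curve. It has $\tilde g'\le1$ and $p(1-p)\le\tilde g(1-\tilde g)+\rho$, with $\rho\le1/B$. For the span we follow Shi et al. (2023). Mixing $P$ with weight $\rho$ on a minimizer of $V$ gives $L^U_PV\le\min V+(1-\rho)\mathrm{sp}(V)$. Thus $\mathrm{sp}(\hat V^U_h)\le1+(1-\rho)\mathrm{sp}(\hat V^U_{h+1})$, and all spans are at most $\min\{H,1/\rho\}$.

*Part 2.* Put $x=\sqrt{p(1-p)}$, so that $q-p\le\sqrt\rho\,x$. Then $g'(p)x\le qx/p\le x+\sqrt\rho$. Also $x^2\le q(1-q)+\sqrt\rho\,x$, so $x\le\sqrt{q(1-q)}+\sqrt\rho$. Therefore $g'(p)x\le\sqrt{q(1-q)}+2\sqrt\rho$, and Cauchy–Schwarz gives (1) with $\tilde g=g$.

*Part 4.* The right side of (3) is at most $\frac32\cdot2$.

*Part 5.* Replace $g$ by its chord on $[0,p_0]$. The resulting curve $\tilde g$ is feasible by Jensen's inequality, and $\tilde g'(p)\le1/\max\{p,p_0\}$. So the left side of (1) is at most $1/p_0$.

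*Part 3.* Use the same $\tilde g$, and apply (3) to it. Here $\tilde g(0)=0$, so $q/p$ is constant on $(0,p_0]$. By (2), the two factors in (3) are at most $2+2\rho/p_0$ and $2+2\rho B$. If $q\le1/2$, the second factor is at most $2$. If $q>1/2$, then $1\ge\mathrm{kl}(q\|p)\ge\frac12\log(1/p)-\log2$, so the first factor is at most $4e^2$. ∎

**Proof of Proposition 2.** Rescale the generators so that all radii equal $1$, and put $\tau=\gamma/8$. Associate with each generator three functions of $y\ge0$:
$$x_+(y)=\max\{u\in[0,N]:f(1+u)\le y\},\qquad x_-(y)=\max\{u\in[0,1]:f(1-u)\le y\},$$
$$x_0(y)=\max\{u\in[0,1]:f'(\infty)u\le y\}.$$
Each is concave and nondecreasing, with values in $[0,N]$.

*Counting.* Cover $[\tau/3,N]$ by $O(\log(2N/\tau))$ intervals $[2^i,2^{i+1}]$. For one of these functions $x$, let $e_i=\lfloor\log_2(1+x(2^i))\rfloor$. By concavity, $e_{i+1}-e_i\in\{0,1\}$, and $v\mapsto2^{-e_i}(1+x(2^iv))$ is a function of the kind in Lemma 3. Record $e_i$ and the class of this function, for each interval and each of the $3k$ functions of a rule. There are at most $\exp(Ck\tau^{-1/2}\log(2N/\tau))$ records. Let $\mathcal C$ contain one rule for each record that occurs. If $U,U'$ have the same record, their corresponding functions satisfy
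$$|x-\tilde x|\le\tau(1+x)\quad\text{on }[\tau/3,N].$$

*Approximation.* Take $Q\in U(P)$. Put $u_s=Q(s)/P(s)-1$ on the support of $P$, and $q=Q\{P=0\}$. Let $\chi(u)=((1-3\tau)u-\tau)_+$. Define a nonnegative vector $Q'$ by shrinking each $|u_s|$ to $\chi(|u_s|)$, keeping its sign, and scaling the mass outside the support to $\chi(q)$. This operation does not depend on the generators.

Fix a generator $f$ of $U$ and its counterpart $\tilde f$ in $U'$. The numbers $y_s=f(1+u_s)$ and $y_0=f'(\infty)q$ satisfy $\sum_sP(s)y_s+y_0\le1$, so each is at most $N$. Replace each $y$ by $y'=(y+\tau)/(1+2\tau)\in[\tau/3,N]$. The weighted sum is still at most $1$. Concavity gives $x(y')\ge(1-2\tau)x(y)$, and so
$$\tilde x(y')\ge\big((1-\tau)x(y')-\tau\big)_+\ge\chi(x(y)).$$
Since $\tilde f$ is monotone on each side of $1$, the expression $D_{\tilde f}(Q',P)$ is at most $1$.

We have $\|Q'-Q\|_1\le3\tau\|Q-P\|_1+2\tau\le8\tau$. Restore total mass $1$ by scaling down the larger of the positive and negative parts of $Q'-P$. This increases no divergence. It yields $Q''\in U'(P)$ with $\|Q''-Q\|_1\le16\tau$, so $|Q''V-QV|\le\gamma\,\mathrm{sp}(V)$. Exchanging $U$ and $U'$ completes the proof. ∎

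**Proof of Proposition 3.** Comparing an arc of the unit circle with its chord gives
$$|\varphi(p)-\varphi(p')|\le\pi\big(|\sqrt p-\sqrt{p'}|+|\sqrt{1-p}-\sqrt{1-p'}|\big).\tag{4}$$
For a family $\mathcal E$ of sets, define
$$Z_h(\mathcal E)=\max_{s,a}\max_{E\in\mathcal E}\Big(\sqrt{\hat P^o_{h,s,a}(E)}-\sqrt{P^o_{h,s,a}(E)}\Big)^2 .$$
If $k\ge S$, let $\mathcal E$ contain all subsets and put $\eta_h=2\pi\sqrt{Z_h(\mathcal E)}$. Then $\omega\le\eta_h$ by (4), and Lemmas 1 and 2(a) give the claim. Assume from now on that $k<S$.

*The event.* For $0\le j\le J=\lceil\log_2N\rceil$, let $\mathcal C_j$ be the net of Proposition 2 with $\gamma=2^{-j}H^{-2}$. Then $\log|\mathcal C_j|\le CkH2^{j/2}\log(2NH)$. Let $U_j\in\mathcal C_j$ approximate $U$. Backward induction gives $\|\hat V^U_h-\hat V^{U_j}_h\|_\infty\le2^{-j}$. Put $U_{-1}=U_0$ and $\mathcal C_{-1}=\mathcal C_0$.

A *threshold set* of a vector is a sublevel set or the complement of one; there are at most $2S$. Let $Z_{h,j}=Z_h(\mathcal E)$, where $\mathcal E$ consists of the intersections of a threshold set of $\hat V^{U_j}_{h+1}$ with one of $\hat V^{U_{j-1}}_{h+1}$. For a fixed pair $(U_j,U_{j-1})$, this family is determined by the phases after $h$. So Lemma 1 applies to $NZ_{h,j}/2$ with $M=12S^3A$.

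Take a union bound over $\mathcal C_j\times\mathcal C_{j-1}$, with total failure probability $2^{-j-1}\delta$ at level $j$. We obtain, for all $U$ and $j$,
$$\sum_hZ_{h,j}\le C2^{j/2}\,\frac bN,\qquad b=kH\log(2SAHN)+\log\frac1\delta .$$
Hence $\zeta_h^2:=1/N+\sum_j2^{-3j/4}Z_{h,j}$ satisfies $\sum_h\zeta_h^2\le Cb/N$.

*The chain.* Fix $U,h,s,a$. Write $V=\hat V^U_{h+1}$, $\mu=P^o_{h,s,a}+\hat P^o_{h,s,a}$ and $m(t)=\mu\{V\le t\}$. The vector $\hat V^{U_j}_{h+1}+3\cdot2^{-j}$ lies between $V+2^{1-j}$ and $V+2^{2-j}$. Its sublevel sets $E_j(t)$ therefore satisfy
$$E_0(t)\subseteq\dots\subseteq E_J(t)\subseteq\{V\le t\},\qquad\{V\le t\}\setminus E_j(t)\subseteq O_j(t):=\{t-2^{2-j}<V\le t\}.$$
Split $\{V\le t\}$ along this chain and use $|\hat p-p|\le|\sqrt{\hat p}-\sqrt p|\sqrt{2(\hat p+p)}$. This gives
$$|\hat F(t)-F(t)|\le\sqrt{2Z_{h,0}\,m(t)}+\sum_{j=1}^J\sqrt{2Z_{h,j}\,\mu(O_{j-1}(t))}+\sqrt{2\mu(O_J(t))}.$$
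If $m(t)\le1/N$, then $|\sqrt{\hat F}-\sqrt F|\le\zeta_h$. Otherwise we use $|\sqrt{\hat F}-\sqrt F|\le|\hat F-F|/\sqrt m$. Put $b_j(t)=\mu(O_j(t))/\max\{m(t),1/N\}$. In both cases,
$$\big|\sqrt{\hat F}-\sqrt F\big|\le\sqrt2\,\zeta_h+e,\qquad e=\sum_{j=1}^J\sqrt{2Z_{h,j}\,b_{j-1}}+\sqrt{2b_J}.$$

A state $s'$ belongs to $O_j(t)$ for $t$ in an interval of length $2^{2-j}$, on which $m(t)\ge m(V(s'))$. Consequently
$$\int b_j\,dt\le2^{2-j}\sum_{s'}\frac{\mu(s')}{\max\{m(V(s')),1/N\}}\le2^{2-j}\int_0^2\frac{du}{\max\{u,1/N\}}=2^{2-j}(1+\log2N).$$
We have $Z_{h,j}\le2^{3j/4}\zeta_h^2$ and $2^{-J}\le\zeta_h^2$. The triangle inequality in $L^2(dt)$ thus gives $\|e\|_2\le C\zeta_h\sqrt{\log2N}$.

The same argument for $-V$ bounds $|\sqrt{1-\hat F}-\sqrt{1-F}|$ outside finitely many $t$. By (4), we may take $\eta_h=C\zeta_h$. ∎

**Proof of Proposition 4.** Let $I=[\min V,\max V]$. If $V$ has distribution function $G$ under $Q$, then $QV=\max V-\int_IG$. Put $\psi(q)=\int_0^q(u(1-u)+1/B)^{-1/2}du$. Condition (1) implies
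$$|\psi(\tilde g(p))-\psi(\tilde g(p'))|\le\sqrt\Gamma\,|\varphi(p)-\varphi(p')|.$$
Note that $F$ and $\hat F$ take values in $\{0\}\cup[p_0,1]$.

For (a), Lemma 5(a) and the definition of $\Gamma(U,B)$ give a feasible $\tilde g$ that satisfies (1) and $G\le\tilde g(F)$. Lemma 5(b) gives a member of $U(\hat P)$ with distribution function $\hat G=\tilde g(\hat F)$ on $I$. Thus $\psi(G)-\psi(\hat G)\le\sqrt\Gamma\omega$. Set $z=(G-\hat G)_+$.

For (b), let $\hat G$ belong to a minimizer in $U(\hat P)$. In the same way, choose $\tilde g$ with $\hat G\le\tilde g(\hat F)$, and then $Q\in U(P)$ with $G=\tilde g(F)$ on $I$. Thus $\psi(\hat G)-\psi(G)\le\sqrt\Gamma\omega$. Set $z=(\hat G-G)_+$.

In both cases it remains to show that $\int_Iz\le\mathrm{err}_h(Q)$. Put $v=G(1-G)+1/B$. Since $u(1-u)$ is $1$-Lipschitz, $z\le\sqrt\Gamma\,\omega\sqrt{v+z}$. Solving this inequality gives
$$z\le\sqrt{\Gamma v}\,\omega+\Gamma\omega^2 .$$
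We have $\int_IG(1-G)|t-QV|\,dt\le\mathrm{Var}_Q(V)/2$ and $|I|\le B$. Cauchy–Schwarz with weight $1+|t-QV|$ therefore yields
$$\Big(\int_I\sqrt v\Big)^2\le2\log(1+B)\,\big(\mathrm{Var}_Q(V)+3B\big).$$
Finally, write $\omega\le\eta_h+e$ with $\|e\|_2^2\le\eta_h^2\log2N$. Then $\int_Ie\sqrt v\le\|e\|_2\sqrt{2B}$ and $\int_I\omega^2\le2\eta_h^2(B+\log2N)$. These three bounds prove the claim. ∎

**Proof of Theorem 1.** Fix data in the event of Proposition 3, as well as $U$, $B$, $\Gamma>\Gamma(U,B)$ and an initial state $s_1$. We drop $U$ from the notation and consider two Markov chains. For either chain, let $Q_h$ be the row used in phase $h$, and put $\mathrm{err}_h=\mathrm{err}_h(Q_h)$ and $\mathcal R=\mathbb E\sum_h\mathrm{err}_h$.

The first chain follows $\hat\pi$ and uses worst-case rows for $V^{\hat\pi}$. Proposition 4(a) gives $\hat V_h(s_h)\le r_h+Q_h\hat V_{h+1}+\mathrm{err}_h$. Hence $\hat V_1(s_1)-V^{\hat\pi}_1(s_1)\le\mathcal R$. For this chain put $W_h=\hat V_h-\min\hat V_h$.

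The second chain follows an optimal robust policy and uses the rows of Proposition 4(b). Its expected reward is at least $V_1^*(s_1)$, and $\hat V_h(s_h)\ge r_h+Q_h\hat V_{h+1}-\mathrm{err}_h$. Hence $V^*_1(s_1)-\hat V_1(s_1)\le\mathcal R$. For this chain put $W_h=\max\hat V_h-\hat V_h$.

We have $\min\hat V_h\ge\min\hat V_{h+1}$ and $\max\hat V_h\le1+\max\hat V_{h+1}$. So both chains satisfy
$$W_h(s_h)\le1+\mathrm{err}_h+Q_hW_{h+1},\qquad0\le W_h\le B,\qquad W_{H+1}=0 .$$
Telescoping gives
$$\mathbb E\sum_h\mathrm{Var}_{Q_h}(\hat V_{h+1})\le\mathbb E\sum_h\big[W_h(s_h)^2-(Q_hW_{h+1})^2\big]\le2B(H+\mathcal R).$$
With $X=\sum_h\xi_h^2$, Cauchy–Schwarz gives $\mathcal R\le\sqrt{X(3BH+2B\mathcal R)}+XB$. It follows that $\mathcal R\le2\sqrt{3XBH}+4XB$.

The gap is at most the sum of the two values of $\mathcal R$, and it is also at most $H$. Since $\min\{H,XB\}\le\sqrt{XBH}$, the gap is at most $C\sqrt{XBH}$. By Proposition 3,
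$$X\le C\Gamma H\min\{k,S\}\log^2(2SAHN/\delta)/N .$$
Let $\Gamma$ decrease to $\Gamma(U,B)$. ∎

### B.2 Proof of Theorem 2

**Proof of Proposition 5.** Take a worst-case transport plan for $w$. Cancel all moves with $w>1/\gamma$; their mass is at most $\gamma$. The remaining moves have $w'$-cost at most $1+\gamma$. Cancelling a fraction $\gamma$ of them makes the plan feasible for $w'$. In total, at most $2\gamma$ of the mass has changed destination. ∎

**Proof of Theorem 2.** Put
$$Z_h(w)=\max_{s,a}\big|L^w_{\hat P^o_{h,s,a}}\hat V^w_{h+1}-L^w_{P^o_{h,s,a}}\hat V^w_{h+1}\big|.$$
By the Lipschitz property of $L$, both $\|V^{*,w}_h-\hat V^w_h\|_\infty$ and $\|V^{\hat\pi^w,w}_h-\hat V^w_h\|_\infty$ grow by at most $Z_h(w)$ in phase $h$. Thus $\mathrm{gap}_w(\hat\pi^w)\le2\sum_hZ_h(w)$.

Fix $w$ and condition on the phases after $h$. For $V=\hat V^w_{h+1}$ we have $0\le V^\lambda\le H$, so Lemma 4 gives, for each row,
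$$|L^w_{\hat P}V-L^w_PV|\le\int_0^H\sup_{\lambda\ge0}\big|(\hat P-P)\{V^\lambda>t\}\big|\,dt.\tag{5}$$
For each $t$, these sets are nested in $\lambda$. Lemma 2(b) and Jensen's inequality give $\mathbb E\exp(NZ_h(w)^2/H^2)\le3SA$. By Lemma 1 and Cauchy–Schwarz, any $K$ fixed costs all satisfy, with probability at least $1-\delta$,
$$\sum_hZ_h(w)\le\sqrt{H^3\big(H\log(3SA)+\log(K/\delta)\big)/N}.\tag{6}$$

Let $\gamma=\epsilon/(32H^3)$. Classify the costs by which of the inequalities $w(s,s')\le i\gamma$, $1\le i\le\lceil\gamma^{-2}\rceil$, they satisfy. Since $M$ half-spaces in $\mathbb R^k$ generate at most $(M+1)^k$ membership patterns, the number $K$ of classes obeys $\log K\le Ck\log(2SH/\epsilon)$.

Within a class, Proposition 5 gives $\|\hat V_h^w-\hat V_h^{w'}\|_\infty\le2\gamma H^2$, and hence $|Z_h(w)-Z_h(w')|\le8\gamma H^2$. Apply (6) to one representative of each class. Every gap is then at most $\epsilon/2$ plus twice the right side of (6). This proves the theorem when the second term attains the minimum.

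For the first term, (5) shows that $Z_h(w)\le H\max_{s,a,E}|(\hat P^o_{h,s,a}-P^o_{h,s,a})(E)|$ for all $w$. Apply Lemma 1 to this upper bound, with $M=3\cdot2^SSA$. ∎

### B.3 Proof of Theorem 3

**Proof of Proposition 6.** Call a pair $(j,t)$ a *cell*.

(a) We use the averaging argument of Auer et al. (2002). Independently in each cell, choose a uniform action $a^*$. Give it $\theta=\mathbf 1$, and give the other actions $\theta=0$. On success, the answer equals $a^*$ in at least a fraction $31/32$ of the cells. At most a fraction $1/20$ of the cells receive more than $n_0=20n/(JT)$ queries. Since $\frac34\cdot\frac{31}{32}-\frac1{20}>\frac23$, some fixed cell is answered correctly with at most $n_0$ queries, with probability at least $2/3$.

Simulate the other cells, and abort before exceeding $n_0$ queries to this one. Let $\mathbb P_0$ be the law when all its actions have $\theta=0$, and let $N_a$ count the queries to $a$. Pinsker's inequality and the chain rule give
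$$\frac23\le\frac1A\sum_a\Big(\mathbb P_0(\text{answer}=a)+\sqrt{\beta\,\mathbb E_0N_a/2}\Big)\le\frac12+\sqrt{\frac{\beta n_0}{2A}} .$$

(b) By (a), we may assume $m\ge C_0\log A$ for a large constant $C_0$. Call $m_1=\lceil m/2\rceil$ of the coordinates *free*, and use only signs $\sigma$ that equal $1$ on the other coordinates. Action $1$ has $\theta=0$ on the free coordinates and $\theta=m_1/(2(m-m_1))$ elsewhere. Its score is always $m_1/(2m)$. Every other action has independent uniform signs on the free coordinates and zeros elsewhere.

Fix an output of the algorithm. Suppose that it succeeds everywhere for some $\theta'$ in the support of this prior. Given another $\theta$, call a cell *new* if some $a\ne1$ has $\langle\theta_{j,t,a},\theta'_{j,t,b}\rangle\le m_1/4$ for all $b\ne1$.

Fix $j$. In each of its new cells, let $\sigma_t$ agree with such a $\theta_{j,t,a}$ on the free coordinates. Answering $1$ there incurs regret at least $1/4$ under $\theta$. Any other answer incurs regret at least $1/8$ under $\theta'$. If the output also succeeds everywhere for $\theta$, the two regrets total at most $T/16$. So each $j$ has at most $T/2$ new cells.

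By Hoeffding's inequality, a cell fails to be new with probability at most $(Ae^{-m_1/32})^{A-1}\le e^{-m_1(A-1)/64}$, independently across cells. Hence any fixed output succeeds everywhere with prior probability at most
$$2^{JT}e^{-JTm_1(A-1)/128}\le e^{-JTAm/1024}.$$
Compare the actual joint law of $\theta$ and the transcript with the law in which all queries are answered from parameter $0$. Their relative entropy is at most $n\beta$, and under the second law the output is independent of $\theta$. Data processing, applied to the success event, gives $n\beta\ge\frac34JTAm/1024-\log2\ge cJTAm$. ∎

**Proof of Theorem 3.** Put
$$T=\lfloor H/4\rfloor,\qquad R=H-2T-1\ge H/4,\qquad J=\lfloor(S-2)/4\rfloor,\qquad\alpha=\frac{512\epsilon}{RT}\le\frac1{2T}.$$
A goal state $\top$ pays reward $1$ in each of the last $R$ phases, and there are no other rewards. Every row not specified below leads to $\top$.

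Each construction has decision states $x_1,\dots,x_J$. Under any policy, the robust value $W_t$ of $x_j$ in round $t$ will obey
$$W_t=q_tR+(1-q_t)W_{t+1},\qquad W_{T+1}=0,\qquad q_t=\frac{1/T+\alpha u_{t,a_t}}4\in\Big[\frac1{8T},\frac3{8T}\Big].\tag{7}$$
Then $W_1=R(1-\prod_t(1-q_t))$, whose partial derivatives in the $q_t$ are at least $R/2$. So the gap is at least $R\alpha\,\mathrm{Reg}/8$, and a gap of at most $2\epsilon$ implies success in the selection problem. Only the decision rows depend on $\theta$, so all other queries can be simulated.

Our costs will be symmetric, with infinite entries between clusters of states and with a metric of diameter at most $2$ inside each cluster. Replacing the infinite entries by one large number gives a metric $w$. By Proposition 5, this changes every value by at most $\epsilon/2$. For any order $p$ and radius $\rho$, the metric $d=\rho w^{1/p}$ realizes this cost.

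*(a) A single rule.* Take $m=1$ and $\sigma=\mathbf 1$. Let $q=(1/T+\alpha\theta_{j,t,a})/4$. In phase $t\le T$, action $a$ moves $x_j$ to a state $y_j$ with probability $p(q)$, and otherwise stays at $x_j$. After phase $T$, the state $x_j$ is absorbing.

For the Wasserstein rule, set $w(x_j,y_j)=2$, make all other off-diagonal costs infinite, and take $p(q)=1/2+q$. The adversary moves mass $1/2$ back to $x_j$. Thus (7) holds, with $\beta\le C\alpha^2$.

For the chi-square rule, take
$$p(q)=\frac{2q+\rho+\sqrt{\rho^2+4\rho q(1-q)}}{2(1+\rho)} .$$
This solves $p-\sqrt{\rho p(1-p)}=q$, so (7) holds. The formula gives $p(q)\ge c(q+\rho)/(1+\rho)$ and $0\le p'(q)\le2/(1+\rho)$. The other root $p_-\in[0,q]$ of $(p-q)^2=\rho p(1-p)$ satisfies $(1-p)(1-p_-)=(1-q)^2/(1+\rho)$, so $1-p(q)\ge c/(1+\rho)$. Bounding relative entropy by chi-square divergence gives $\beta\le C\alpha^2/(\rho+1/T)$.

Proposition 6(a) proves both claims.

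*(b) All metrics.* If $T>J^2$, then $S^2/(S+H)\le C$ and (a) suffices. Otherwise put
$$m=\Big\lfloor\frac{J}{\lceil T/J\rceil}\Big\rfloor\ge\frac{J^2}{2(J+T)} .$$
Besides $\top$ and the decision states, use probes $y_i^\pm$ for $i\in[J]$, a hub $o$, and $J$ clock states. The set $[J]$ contains $\lceil T/J\rceil$ disjoint blocks of size $m$. We can therefore assign to the rounds distinct pairs $(I_t,z_t)$ of a block and a clock. Index the coordinates of round $t$ by $I_t$. The specified rows are as follows.

- In phase $2t-1$, $t\le T$, action $a$ moves $x_j$ to $y_i^\pm$ with probability $(1\pm\alpha\theta_{j,t,a}(i))/(2m)$, for $i\in I_t$. Such perturbed uniform rows also appear in Jin et al. (2020).
- In phase $2t$, $t\le T$, the clock $z_t$ moves to $o$.
- From phase $2T+1$ on, the decision states are absorbing.

The chi-square bound gives $\beta\le8\alpha^2$.

For each $(j,\sigma)$ we define a cost. Put $\lambda=1/(3-1/T)$ and
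$$w(o,x_j)=1,\qquad w(y_i^\pm,z_t)=(3\pm\sigma_t(i))\lambda\quad(t\in[T],\ i\in I_t).$$
All other distinct pairs among the probes and clocks cost $3\lambda$. All remaining distinct pairs have infinite cost. The definition is consistent because the pairs $(I_t,z_t)$ are distinct. The triangle inequality holds among the probes and clocks because their distances lie in $[2\lambda,4\lambda]$.

Let $W_t\le R$ be the value of $x_j$ in phase $2t-1$. In phase $2t$, the adversary can redirect all mass from $o$ to $x_j$. So $z_t$ has value $W_{t+1}$, while every other state has value $R$. In phase $2t-1$, the adversary therefore moves as much mass as possible to $z_t$.

The probes at distance $4\lambda$ from $z_t$ carry mass $(1+\alpha u_{t,a_t})/2$, and the rest of the mass is at distance $2\lambda$. Moving everything would cost $\lambda(3+\alpha u_{t,a_t})$, while the budget is $\lambda(3-1/T)$. The best plan leaves behind mass $(1/T+\alpha u_{t,a_t})/4$ on the distant probes. This is (7). Proposition 6(b) now gives $n\ge cJTAm/(\alpha^2\log A)$, which together with (a) proves the claim. ∎

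### B.4 Proof of Theorem 4

We first construct many lotteries whose robust values can be switched independently by adding balls. Let $\ell$ be the least positive integer with $2^\ell-1\ge2SH\ell^4$, so that $\ell\le C\log(SH)$. Put
$$\kappa=\frac1{4\ell^2},\qquad\tau=\frac{\kappa}{2\ell},\qquad\gamma=\frac{\tau^2}2,\qquad\mathcal G=\Big\{\pm\frac i{2\ell}:i\in[\ell]\Big\}.$$

**Lemma 6.** *There are $2SH$ laws $\mu_K$ on $\mathcal G$, a ball $(f_0,\rho_0)$ and balls $(f_K,\rho_K)$ with the following properties.*

1. *All generators are $1$-Lipschitz on $[1/2,3/2]$ and infinite elsewhere, and all radii are at least $\kappa$.*
2. *If $U$ is the intersection of $(f_0,\rho_0)$ with the balls indexed by a set $\mathcal I$, then for every $K$,*
$$\max_{Q\in U(\mu_K)}\sum_{v\in\mathcal G}Q(v)\,v=\rho_0-\gamma\,\mathbb 1\{K\in\mathcal I\}.$$

*Proof.* By the pigeonhole principle, there are $2SH$ distinct nonempty sets $K\subseteq[\ell]$ with the same size and the same sum of squares. Let $\mu_K$ be uniform on $\mathcal G_K=\{\pm i/(2\ell):i\in K\}$, and let $\zeta_K\sim\mu_K$. These variables have mean zero and a common second moment $\rho_0\ge\kappa$. For $|u|\le1/2$, define
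$$f_0(1+u)=u^2,\qquad f_K(1+u)=\max\Big\{u^2,\ \max_{v\in\mathcal G_K}(2vu-v^2+\kappa)\Big\}.$$
These functions are convex and $1$-Lipschitz. On $\mathcal G\cup\{0\}$ we have $f_K(1+u)=u^2+\kappa\mathbb 1\{u\in\mathcal G_K\}$. Therefore
$$\mathbb Ef_K(1+\zeta_K)=\rho_0+\kappa,\qquad\mathbb Ef_{K'}(1+\zeta_K)\le\rho_0+\kappa-2\tau\quad(K'\ne K).\tag{8}$$

Write $Q=(1+u)\mu_K$ with $\mathbb Eu=0$. The mean of $Q$ is then $\mathbb E[u\zeta_K]$. Define
$$\Phi_K(x)=\rho_0-\max\big\{\mathbb E[u\zeta_K]:\ \mathbb Eu=0,\ \mathbb Ef_0(1+u)\le\rho_0,\ \mathbb Ef_K(1+u)\le\rho_0+\kappa-x\big\}.$$
This function is finite and convex for $x<\rho_0+\kappa$, so it is continuous on $[0,\tau]$. For $x\in[0,\tau]$, a maximizer satisfies
$$x\le\mathbb E|u-\zeta_K|\le\sqrt{\mathbb E(u-\zeta_K)^2}\le\sqrt{2\Phi_K(x)}.\tag{9}$$
The first inequality uses (8) and the Lipschitz property. The last uses $\mathbb Eu^2\le\rho_0$.

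Since $u=\zeta_K$ is feasible at $x=0$, we have $\Phi_K(0)=0$. By (9), $\Phi_K(\tau)\ge\gamma$. Choose $x_K\in(0,\tau]$ with $\Phi_K(x_K)=\gamma$, and set $\rho_K=\rho_0+\kappa-x_K\ge\rho_0$.

If $K\notin\mathcal I$, then $u=\zeta_K$ satisfies every constraint by (8), and it is optimal by Cauchy–Schwarz. If $K\in\mathcal I$, then by (9) the maximizer at $x_K$ has $\mathbb E|u-\zeta_K|\le\tau$. By (8) it satisfies every constraint $K'\ne K$, so it remains optimal. ∎

**Proof of Theorem 4.** The rule $U(P)=\{P\}$ belongs to $\mathfrak B_1$; its generator is infinite away from $1$. So Theorem 3(a) gives the first term.

Keep $T$ and $R$ as before. Put $J=\lfloor S/4\rfloor$ and $m=\min\{J,\lfloor(k-1)/T\rfloor\}$. If $m=0$, then $k\le H$ and we are done. Otherwise $m\ge c\min\{S,k/H\}$. Set
$$q=\frac\kappa T,\qquad\alpha=\frac{256\epsilon}{\kappa\gamma R}.$$
The assumption on $\epsilon$ gives $\alpha\le1/2$.

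Use decision states $x_1,\dots,x_J$, probes $y_i^\pm$ for $i\in[m]$, and one state for each $v\in\mathcal G$. These fit by the assumption on $S$. In each of the last $R$ phases, $x_j$ pays $1$ and $v$ pays $1/4-v/2\in[0,1/2]$. There are no other rewards. Assign distinct indices $K(t,i,\pm)$ from Lemma 6. All rows are self-loops except the following, for $t\in[T]$.

- In phase $t$, action $a$ moves $x_j$ to $y_i^\pm$ with probability $q(1\pm\alpha\theta_{j,t,a}(i))/(2m)$, and stays with probability $1-q$.
- In phase $t+1$, the probe $y_i^\pm$ has row $\mu_{K(t,i,\pm)}$.

Here $\beta\le8q\alpha^2$. Let $U_\sigma$ be the intersection of $(f_0,\rho_0)$ with the $Tm$ balls indexed by $K(t,i,\sigma_t(i))$. Then $U_\sigma\in\mathfrak B_k$, and it leaves deterministic rows unchanged. By Lemma 6, the value of $y_i^\pm$ in phase $t+1$ is
$$R\Big(\frac14-\frac{\rho_0}2+\frac\gamma2\,\mathbb 1\{\pm1=\sigma_t(i)\}\Big)\le\frac R2 .$$

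Under any policy, the value $W_t$ of $x_j$ in phase $t\le T+1$ is at least $R(1-3q/2)^T\ge R/2$. Within the band, the worst decision row therefore multiplies every probe probability by $3/2$. This row is at $\ell_1$-distance $q\le\kappa$ from the nominal row, so it satisfies all the constraints by Lemma 6(1). Thus
$$W_t=\Big(1-\frac{3q}2\Big)W_{t+1}+\frac{3qR}2\Big(\frac14-\frac{\rho_0}2+\frac{\gamma(1+\alpha u_{t,a_t})}4\Big).$$
The gap is consequently at least $qR\gamma\alpha\,\mathrm{Reg}/8$, so a gap of at most $\epsilon$ implies $\mathrm{Reg}\le T/32$. Proposition 6(b) gives
$$n\ge\frac{cJTAm}{q\alpha^2\log A}\ge\frac{c\,SAH^4\,m}{\epsilon^2\,\ell^{14}\log A}.$$
The matching upper bounds follow from Theorem 1 and Proposition 1(4). ∎
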